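# Certified Transfer Learning for High-Dimensional Linear Regression: The Exact Limit of Honest Partial Sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract** Parameter-wise transfer can estimate the coefficients that a target shares with a large source more accurately than the $n_0$ target observations allow. This paper determines how much of that accuracy can be reported in confidence intervals that stay valid for an arbitrary source. Suppose that the source has $s$ nonzero coefficients, at most $h$ coefficients differ between the populations, and at most $m$ intervals may miss. Intervals of smaller order than $n_0^{-1/2}$ exist when $m\gg\sqrt s$ and $h/m$ stays below one. For $s=O(n_0)$, they do not exist when $m\ll\sqrt s$ or $h/m$ stays above one. The optimal rate is derived. When $h$ and $m$ are fixed fractions of $s$, the optimal radius under isotropic design and unit noise is asymptotically exactly $2\operatorname{artanh}(\sqrt{h/m})/\sqrt{n_0\log s}$. It is attained without knowledge of $h$ and without a gap between transferable and non-transferable coefficients.

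**Keywords** Honest Inference; Transfer Learning; High-Dimensional Linear Regression

## 1 Introduction

Transfer learning supplements a small target sample with a large sample from a related population. For sparse regression, Li et al. (2022) obtained minimax estimation rates by fitting the auxiliary data and then correcting the fit on the target. The Guided Trans-Lasso of Qu (n.d.) makes this correction parameter-wise, through

$$\min_{\delta}\Big\{\frac1{2n_0}\|y^{(0)}-X^{(0)}(\hat\beta^{(1)}+\delta)\|_2^2+\lambda\sum_j w_j|\delta_j|\Big\}$$

with data-driven weights; see also He et al. (2024). Its distinctive conclusion is *partial sharpness*: nonzero coefficients shared by the two populations are estimated at the source rate $n_1^{-1/2}$.

An analyst would like to report this precision. The difficulty is that partial sharpness requires every nonzero difference to be detectable, and the target cannot distinguish a difference of size $o(n_0^{-1/2})$ from zero. Intervals based on an oracle limit therefore lose coverage (Pötscher, 2009).

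Existing work on valid inference follows two routes. The first covers each coefficient separately. It yields intervals of the target order $n_0^{-1/2}$ (Tian & Feng, 2023), and Meng & Li (2026) give lower bounds for such intervals with heterogeneous sources. The second covers the whole vector by a ball (Li, 1989; Nickl & van de Geer, 2013; for auxiliary data, [8]). A ball cannot be smaller than the estimation error, so it gives no gain in order once a fixed fraction of the coefficients differ.

This paper keeps one interval per coefficient and allows a prescribed number $m$ of them to miss. This is a generalized familywise error rate (Lehmann & Romano, 2005), closely related to average coverage (Cai et al., 2014; Armstrong et al., 2022). Under this criterion the target can verify collectively what it cannot verify for any single coefficient. For example, let 1% of the coefficients differ and let 5% of the intervals be allowed to miss. The optimal radius is then asymptotically about $0.96/\sqrt{n_0\log s}$, an unbounded improvement on the target order. If 6% differ, no improvement in order is possible.

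The closest mathematical work is that of Carpentier & Verzelen (2019, 2021) on testing sparsity. The quantity $\sqrt s+h/\log(e+h^2/s)$ in the rate below is their squared separation distance against dense alternatives, which they determine up to constants. Counting signals through the empirical characteristic function goes back to Jin (2008), and Cai & Jin (2010) use priors with matching low frequencies. The extremal function used here comes from antenna design (Dolph, 1946; van der Maas, 1954). It plays the role that Chebyshev polynomials play in Wu & Yang (2019).

There are four contributions. First, a finite-sample procedure turns any guide into intervals that are valid for every source. Second, its radius has the optimal order, which identifies when partial sharpness can be reported honestly. Third, an explicit least favorable pair of priors gives the exact constant. Finally, that constant remains attainable with unknown covariance and noise level.

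Section 2 describes the procedure, Section 3 establishes its optimality, and Section 4 concludes. Proofs are in the appendix. They do not rely on the theorems of Qu (n.d.).

## 2 Methodology

### 2.1. Model

The target ($k=0$) and the source ($k=1$) provide independent samples

$$y_i^{(k)}=x_i^{(k)\top}\beta^{(k)}+\epsilon_i^{(k)},\qquad i=1,\dots,n_k,$$

where the dimension $p$ may exceed both sample sizes. Write $\delta=\beta^{(0)}-\beta^{(1)}$. Let $\mathcal S$ be the support of $\beta^{(1)}$, and let $\mathcal J=\{j\in\mathcal S:\delta_j=0\}$ be the set of *shared* coefficients. Precision is evaluated on

$$\Theta(s,h)=\Big\{|\mathcal S|=s,\ \min_{j\in\mathcal S}|\beta_j^{(1)}|\ge l,\ \|\delta\|_0\le h,\ \tfrac12\le\sigma^{(0)},\sigma^{(1)}\le1\Big\},$$

where $\sigma^{(k)}$ are the noise levels. The bound $l$ only lets the source find its own support. The nonzero differences $\delta_j$ may have any size.

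(A1) All $x_i^{(k)}\sim N(0,\Sigma^{(k)})$ and $\epsilon_i^{(k)}\sim N(0,\sigma^{(k)2})$ are independent.

(A2) The eigenvalues of $\Sigma^{(0)}$ and $\Sigma^{(1)}$ lie in $[1/M,M]$ for a fixed $M$.

(A3) $s\to\infty$, $h\le s$, $n_0\le n_1$, $(h+1)\log p=o(n_0)$, and $s\log p=o\{n_1(l^2\wedge1)\}$.

Until Section 3.3, the matrix $\Omega=(\Sigma^{(0)})^{-1}$ is known. Fix $\gamma\in(0,1)$.

**Definition 1** *(honesty and attainability)* Nonempty intervals $I_1,\dots,I_p$ are *honest* if

$$\mathbb P\big(\#\{j:\beta_j^{(0)}\notin I_j\}\le m\big)\ge1-\gamma$$

for every $\beta^{(0)}\in\mathbb R^p$, every $\sigma^{(0)}>0$ and every distribution of the source data. A positive sequence $r$ is an *attainable radius* if some honest intervals satisfy

$$\sup_{\Theta(s,h)}\ \frac1s\,\mathbb E\,\#\big\{j\in\mathcal J:\ I_j\not\subset[\beta_j^{(0)}-r,\ \beta_j^{(0)}+r]\big\}\to0.$$

Honesty is required outside $\Theta(s,h)$ as well. A procedure therefore cannot assume that $h\le m$ and copy the source. It must establish similarity from the target data.

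### 2.2. Certified Trans-Lasso

Suppose that $Z_j$ is approximately $N(\theta_j,1)$, where $\theta_j$ is the standardized difference between a target coefficient and its source estimate. We need an upper confidence bound on the number of $|\theta_j|\ge L$, for $L$ much smaller than one. For a frequency $T>0$, define

$$f_{T,L}(x)=\frac{\cosh(TL)-\cos\big(T\sqrt{x^2-L^2}\big)}{\cosh(TL)-1}.\tag{1}$$

This entire function vanishes at zero, dominates the indicator of $\{|x|\ge L\}$, and is at most $\coth^2(TL/2)$ on the real line. It contains no frequency above $T$, so $\sum_jf_{T,L}(\theta_j)$ can be estimated.

To describe the estimate, let $\mathrm I_0(x)=\sum_{i\ge0}(x/2)^{2i}/(i!)^2$ and put

$$w_{T,L}(t)=\frac{\partial}{\partial T}\mathrm I_0\big(L\sqrt{T^2-t^2}\big),\qquad \mathcal K_{T,L}\,g=g(T)+\int_0^Tw_{T,L}(t)g(t)\,dt .$$

For an index set $\hat{\mathcal A}$ of size $d\ge1$, let $\mathcal T=\{\sqrt i:1\le i\le\lceil\log(ed)\rceil\}$ and

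$$\hat D(t)=\sum_{j\in\hat{\mathcal A}}\big\{1-e^{t^2/2}\cos(tZ_j)\big\},\qquad \hat N(L)=\min_{T\in\mathcal T}\frac{\mathcal K_{T,L}\hat D+\Delta_T\cosh(TL)}{\cosh(TL)-1}.\tag{2}$$

The margin $\Delta_T$ depends on a covariance bound $\kappa$ and a bias bound $b_T$:

$$g_T=\sqrt{\kappa d}\,e^{T^2/2},\qquad \Delta_T=2T\Big[b_T+g_T+g_T\sqrt{2\log\{3T^2(T^2+1)/\gamma\}}\Big].\tag{3}$$

---

**Algorithm 1: Certified Trans-Lasso**

**Input:** Target and source data; $\Omega$; $m$; $\gamma$; a splitting fraction $\phi\in(0,1)$.

**Output:** Intervals $I_1,\dots,I_p$.

1. From the source and the first $\lceil\phi n_0\rceil$ target observations, compute by any method a source estimate $\hat\beta^{(1)}$, a target pilot $\tilde\beta$, and a nonempty candidate set $\hat{\mathcal A}$ of transferable coefficients.

2. On the remaining $n$ target observations $(X,y)$, compute
$$\hat e=y-X\tilde\beta,\qquad \check\beta=\tilde\beta+\frac{\Omega X^\top\hat e}{n},\qquad \tau_j=\frac{\|\hat e\|_2\sqrt{\Omega_{jj}}}{n},\qquad Z_j=\frac{\check\beta_j-\hat\beta^{(1)}_j}{\tau_j}.$$

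3. Let $R=(\Omega_{ij}/\sqrt{\Omega_{ii}\Omega_{jj}})$ and $\kappa=\|R_{\hat{\mathcal A}\hat{\mathcal A}}\|_{\rm op}$. Let $z$ be the upper $\gamma/3$ quantile of $\sqrt n\,|V-1|/\sqrt V$, where $nV\sim\chi_n^2$. With $b_T=g_T+z\sqrt{\kappa d}$, compute
$$\hat L=\inf\{L>0:\hat N(L)\le m\},\qquad \bar z=z+\sqrt{2\log(6p/\gamma)}.$$

4. If $j\in\hat{\mathcal A}$, $|Z_j|\le\bar z$ and $\hat L\le\bar z$, report the *source interval* $\hat\beta^{(1)}_j\pm\tau_j\hat L$. Otherwise report the *target interval* $\check\beta_j\pm\tau_j\bar z$.

---

Step 3 needs only one-dimensional integrals and a search over $L$. Restricting that search to a grid preserves honesty.

### 2.3. Honesty for Arbitrary Guidance

Set $\inf\emptyset=\infty$ and $\operatorname{artanh}x=\infty$ for $x\ge1$.

**Theorem 1** *(finite-sample honesty)* Let the target satisfy (A1). For every $\beta^{(0)}$, every $\sigma^{(0)}>0$, every source and every method in Step 1, the following statements hold together with probability at least $1-\gamma$.

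(i) At most $m$ intervals miss.

(ii) Every $\beta_j^{(0)}$ lies within $2\bar z\tau_j$ of $I_j$.

(iii) With $\theta_j=(\beta_j^{(0)}-\hat\beta_j^{(1)})/\tau_j$,

$$\hat L\le\min_{T\in\mathcal T}\ \frac2T\operatorname{artanh}\sqrt{\frac{\sum_{j\in\hat{\mathcal A}}\min(1,T^2\theta_j^2/2)+2\Delta_T}{m}} .$$

The guide affects only the length of the intervals. In (iii), a huge difference contributes at most one to the sum, and a difference that the guide removes from $\hat{\mathcal A}$ contributes nothing. Since Step 1 is unrestricted, it may also combine several sources.

### 2.4. Implementation

The following choice suffices for optimality. On a sample of size $n'$, use the Lasso penalty $C_0\sqrt{\log p/n'}$, with $C_0$ large depending on $M$.

Fit the Lasso to the source, and let $\hat{\mathcal A}$ index the entries exceeding $l/2$ in absolute value, or take $\{1\}$ if there are none. Refit on $\hat{\mathcal A}$ by least squares to get $\hat\beta^{(1)}$. Then fit the Lasso to the residuals of $\hat\beta^{(1)}$ on the first target part, and add the result to $\hat\beta^{(1)}$ to get $\tilde\beta$. Neither $s$ nor $h$ is used.

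**Lemma 1** Under (A1)–(A3), for fixed $\phi$ and uniformly over $\Theta(s,h)$,

$$\mathbb P(\hat{\mathcal A}=\mathcal S)\to1,\qquad \|\hat\beta^{(1)}-\beta^{(1)}\|_2^2=O_p(s/n_1),\qquad \|\tilde\beta-\beta^{(0)}\|_2=o_p(1).$$

## 3 Optimality Analysis

The regime in which transfer shortens honest intervals is

(A4) $m/\sqrt s\to\infty$, $\ \limsup h/m<1$, $\ \limsup m/s<1$, and $n_1m/(n_0s)\to\infty$.

The cost of verifying the source is measured by

$$r_0^2=\frac1{n_0m}\left\{\sqrt s+\frac{h}{\log(e+h^2/s)}\right\}.$$

### 3.1. Rate of Convergence

**Theorem 2** *(convergence rate)* Under (A1)–(A4), Algorithm 1 attains every radius

$$r\gg r_0+\sqrt{\frac{s}{mn_1}} .$$

The right side is $o(n_0^{-1/2})$. The theorem allows $n_0\ll s$, in which case the target alone cannot estimate its coefficient vector.

### 3.2. Minimax Optimality

All lower bounds below remain true if honesty is required only for $\|\beta^{(0)}\|_0\le s$, $\sigma^{(0)}=1$ and sources that follow the model.

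**Theorem 3** *(minimax lower bound)* Assume (A1)–(A3) and $s=O(n_0)$.

(i) If $m=o(\sqrt s)$, or if $\liminf h/m>1$, then no $r=O(n_0^{-1/2})$ is attainable, however large $n_1$ is.

(ii) Under (A4), no $r\ll r_0+n_1^{-1/2}$ is attainable.

(iii) Under (A4), let $m=\lfloor\alpha s\rfloor$ with $\alpha$ fixed, let $r\ll r_0$, and let $\eta>0$. For any honest intervals there are parameters in $\Theta(s,h)$ at which, with probability at least $1-2\gamma-o(1)$, at most $(2\alpha+\eta)s$ shared coefficients receive an interval of length at most $r$.

Part (iii) shows that $r_0$ also limits the ordinary length of a typical interval. Theorems 2 and 3 together answer the question raised by partial sharpness.

**Corollary 1** *(honest partial sharpness)* Assume (A1)–(A4), $s=O(n_0)$ and $m=\lfloor\alpha s\rfloor$ with $\alpha$ fixed. The optimal order of the radius is $r_0+n_1^{-1/2}$. In particular, every $r\gg n_1^{-1/2}$ is attainable if and only if

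$$\frac{n_1}{n_0}=O\Big(\sqrt s\ \wedge\ \frac sh\log\big(e+h^2/s\big)\Big).$$

Further source observations beyond this ratio cannot improve the order of honest intervals. The main theorem identifies the radius at which the improvement stops.

**Theorem 4** *(exact radius)* Assume (A1)–(A4), $\Sigma^{(0)}=I_p$, $s=o(n_0)$, $h^2/s\to\infty$ and $n_1h/(n_0s\log s)\to\infty$. Put

$$r_\star=\frac{2\operatorname{artanh}\sqrt{h/m}}{\sqrt{n_0\log(h^2/s)}},\qquad c_\star^2=\max\Big\{\frac12,\ \frac{\log(h^2/s)}{\log h}\Big\}.$$

For every $\varepsilon\in(0,1)$, Algorithm 1 with sufficiently small fixed $\phi$ attains $(1+\varepsilon)r_\star$, and no honest procedure attains $(1-\varepsilon)c_\star r_\star$.

In particular, if $h=s^{1-o(1)}$, the sharp threshold for attainability is

$$\frac{2\operatorname{artanh}\sqrt{h/m}}{\sqrt{n_0\log s}} .$$

The constant diverges as $h/m\uparrow1$, which is the boundary in Theorem 3(i).

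### 3.3. Achievability under Unknown Covariance

Now let $\Sigma^{(0)}$ be unknown. Require honesty for all $\|\beta^{(0)}\|_0\le2s$, all $\Sigma^{(0)}$ satisfying (A2), all $\sigma^{(0)}>0$ and all sources. The lower bounds apply unchanged.

**Theorem 5** *(unknown covariance)* In this setting, the radii in Theorems 2 and 4 remain attainable if $n_1$ is replaced, in those theorems and in (A4), by

$$\tilde n_1=n_1\wedge\frac{n_0^2}{s\log^2p}.$$

With $\tilde n_1=n_1\wedge\{n_0^2/(s^2\log^2p)\}$, they are attained by a polynomial-time procedure.

Thus, when $h\asymp s$, the exact radius is unaffected by ignorance of the covariance as soon as $n_1\gg n_0\log s$ and $n_0\gg s\log^3p$. Up to logarithms, the latter is the sample size that the target Lasso needs for consistency.

## 4 Conclusion

A small target sample can certify intervals much shorter than its own standard errors, without any prior assurance that the source is similar. The number of permitted misses must exceed both $\sqrt s$ and the number of differing coefficients. When the misses and the differences are fixed fractions of $s$, one extremal function determines both the optimal procedure and the least favorable alternatives.

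The results have limits. The lower bounds assume $s=O(n_0)$, and the source terms of the two bounds match only for $m\asymp s$. For polynomially small $h/s$, the constant is determined only within a factor $\sqrt2$. The first procedure in Theorem 5 is not known to run in polynomial time. The analysis is Gaussian, the margins (3) are conservative, and no numerical performance is claimed.

## REFERENCE

[1] Armstrong, T. B., M. Kolesár, and M. Plagborg-Møller (2022). Robust Empirical Bayes Confidence Intervals. *Econometrica*, 90(6), 2567-2602.

[2] Cai, T. T., and J. Jin (2010). Optimal Rates of Convergence for Estimating the Null Density and Proportion of Nonnull Effects in Large-Scale Multiple Testing. *The Annals of Statistics*, 38(1), 100-145.

[3] Cai, T. T., M. Low, and Z. Ma (2014). Adaptive Confidence Bands for Nonparametric Regression Functions. *Journal of the American Statistical Association*, 109(507), 1054-1070.

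[4] Carpentier, A., and N. Verzelen (2019). Adaptive Estimation of the Sparsity in the Gaussian Vector Model. *The Annals of Statistics*, 47(1), 93-126.

[5] Carpentier, A., and N. Verzelen (2021). Optimal Sparsity Testing in Linear Regression Model. *Bernoulli*, 27(2), 727-750.

[6] Dolph, C. L. (1946). A Current Distribution for Broadside Arrays Which Optimizes the Relationship between Beam Width and Side-Lobe Level. *Proceedings of the IRE*, 34(6), 335-348.

[7] He, Z., Y. Sun, J. Liu, and R. Li (2024). AdaTrans: Feature-wise and Sample-wise Adaptive Transfer Learning for High-dimensional Regression. arXiv:2403.13565.

[8] *Honest Confidence Balls with Auxiliary Data* (2026). arXiv:2612.13856.

[9] Javanmard, A., and A. Montanari (2014). Confidence Intervals and Hypothesis Testing for High-Dimensional Regression. *Journal of Machine Learning Research*, 15, 2869-2909.

[10] Jin, J. (2008). Proportion of Non-Zero Normal Means: Universal Oracle Equivalences and Uniformly Consistent Estimators. *Journal of the Royal Statistical Society: Series B*, 70(3), 461-493.

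[11] Lehmann, E. L., and J. P. Romano (2005). Generalizations of the Familywise Error Rate. *The Annals of Statistics*, 33(3), 1138-1154.

[12] Li, K.-C. (1989). Honest Confidence Regions for Nonparametric Regression. *The Annals of Statistics*, 17(3), 1001-1008.

[13] Li, S., T. T. Cai, and H. Li (2022). Transfer Learning for High-Dimensional Linear Regression: Prediction, Estimation and Minimax Optimality. *Journal of the Royal Statistical Society: Series B*, 84(1), 149-173.

[14] Meng, X., and Y. Li (2026). Fundamental Limits of Honest Inference with Heterogeneous Transfer Sources. arXiv:2611.14684.

[15] Nickl, R., and S. van de Geer (2013). Confidence Sets in Sparse Regression. *The Annals of Statistics*, 41(6), 2852-2876.

[16] Pötscher, B. M. (2009). Confidence Sets Based on Sparse Estimators Are Necessarily Large. *Sankhyā A*, 71(1), 1-18.

[17] Qu, X. (n.d.). Guided Transfer Learning for High-Dimensional Linear Regression. Manuscript, Xiamen University.

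[18] Raskutti, G., M. J. Wainwright, and B. Yu (2010). Restricted Eigenvalue Properties for Correlated Gaussian Designs. *Journal of Machine Learning Research*, 11, 2241-2259.

[19] Sun, T., and C.-H. Zhang (2012). Scaled Sparse Linear Regression. *Biometrika*, 99(4), 879-898.

[20] Tian, Y., and Y. Feng (2023). Transfer Learning Under High-Dimensional Generalized Linear Models. *Journal of the American Statistical Association*, 118(544), 2684-2697.

[21] van der Maas, G. J. (1954). A Simplified Calculation for Dolph-Tchebycheff Arrays. *Journal of Applied Physics*, 25(1), 121-124.

[22] Wu, Y., and P. Yang (2019). Chebyshev Polynomials, Moment Matching, and Optimal Estimation of the Unseen. *The Annals of Statistics*, 47(2), 857-883.

## APPENDIX

## A Technical Proofs

### A.1. Finite-Sample Honesty

**Lemma 2** The function $w_{T,L}$ is nonnegative and nonincreasing on $[0,T]$, with integral $\cosh(TL)-1$. For real $x$,

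$$f_{T,L}(x)=\frac{\mathcal K_{T,L}[t\mapsto1-\cos(tx)]}{\cosh(TL)-1},\tag{4}$$

$$1\{|x|\ge L\}\le f_{T,L}(x)\le\coth^2(TL/2)\min(1,T^2x^2/2).\tag{5}$$

*Proof.* Termwise differentiation writes $w_{T,L}$ as a power series in $T^2-t^2$ with nonnegative coefficients. This gives its sign and monotonicity.

Let $Y$ be uniform on the sphere of radius $T$ in $\mathbb R^3$, so that $Y_3$ is uniform on $[-T,T]$. Compute $T\,\mathbb Ee^{LY_1+vY_3}$ once by rotation invariance and once by conditioning on $Y_3$:

$$\frac{\sinh(T\sqrt{L^2+v^2})}{\sqrt{L^2+v^2}}=\int_0^T\mathrm I_0\big(L\sqrt{T^2-t^2}\big)\cosh(vt)\,dt .$$

Both sides are entire in $v$. Put $v=\mathrm ix$ and differentiate in $T$ to get

$$\cos\big(T\sqrt{x^2-L^2}\big)=\mathcal K_{T,L}[t\mapsto\cos(tx)].$$

At $x=0$ this gives the integral of $w_{T,L}$, and (4) follows.

The left side lies in $[1,\cosh TL]$ for $|x|\le L$ and in $[-1,1]$ for $|x|\ge L$. Hence

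$$1\{|x|\ge L\}\le f_{T,L}(x)\le\frac{\cosh TL+1}{\cosh TL-1}=\coth^2(TL/2).$$

The remaining bound follows from (4) and $1-\cos(tx)\le T^2x^2/2$. □

**Lemma 3** Let $Z\in\mathbb R^d$ be Gaussian, with covariance of operator norm at most $\kappa$. For fixed $\theta\in\mathbb R^d$, put

$$E(t)=\hat D(t)-\sum_j\{1-\cos(t\theta_j)\},\qquad W_T=|E(T)|+\int_0^T\frac{|E(t)|}{t}\,dt.$$

(a) For every $T\in\mathcal T$, always

$$\hat L\le\frac2T\operatorname{artanh}\sqrt{H_T/m},\qquad H_T=\sum_j\min(1,T^2\theta_j^2/2)+\Delta_T+W_T .$$

(b) Suppose that $|\mathbb EE(t)|\le tb_T$ for $0\le t\le T$ and all $T\in\mathcal T$. Then $\mathbb EW_T\le2T(b_T+g_T)$. With probability at least $1-\gamma/3$, we have $W_T\le\Delta_T$ for all $T\in\mathcal T$ and $\#\{j:|\theta_j|>\hat L\}\le m$.

*Proof.* Monotonicity gives $w_{T,L}(t)\le(\cosh TL-1)/t$. Therefore $|\mathcal K_{T,L}E|\le W_T\cosh TL$, simultaneously for all $L$. By (4), the $T$-th term of the minimum in (2) lies between the two numbers

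$$\sum_jf_{T,L}(\theta_j)+(\Delta_T\mp W_T)\frac{\cosh TL}{\cosh TL-1}.\tag{6}$$

By (5), $\hat N(L)\le\coth^2(TL/2)H_T$. This proves (a).

Write $Z$ as an affine function of a standard normal vector. For $t\le T$, $E(t)$ is a $tg_T$-Lipschitz function of that vector. The Gaussian Poincaré inequality gives $\mathbb E|E(t)|\le t(b_T+g_T)$, and hence the bound on $\mathbb EW_T$.

Since $W_T$ is $2Tg_T$-Lipschitz, Gaussian concentration gives

$$\mathbb P(W_T>\Delta_T)\le\frac{\gamma}{3T^2(T^2+1)}.$$

These probabilities sum to at most $\gamma/3$. Outside these events, (5) and (6) give $\#\{j:|\theta_j|\ge L\}\le\hat N(L)$ for every $L$. If $\hat L<\infty$, let $L$ approach $\hat L$ through values with $\hat N(L)\le m$. If $\hat L=\infty$, the last claim is trivial. □

***Proof of Theorem 1.*** Condition on the data used in Step 1 and write $\Sigma=\Sigma^{(0)}$. Put

$$v=\beta^{(0)}-\tilde\beta,\qquad \omega^2=\sigma^{(0)2}+v^\top\Sigma v,\qquad V=\frac{\|\hat e\|_2^2}{n\omega^2}.$$

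Then $nV\sim\chi^2_n$. Given $\hat e$, the rows of $X$ are independent and Gaussian, with means $\hat e_i\Sigma v/\omega^2$ and covariance $\Sigma-\Sigma vv^\top\Sigma/\omega^2$. Therefore

$$\check\beta\mid\hat e\ \sim\ N\Big(\beta^{(0)}+(V-1)v,\ \frac{\|\hat e\|_2^2}{n^2}\big(\Omega-vv^\top/\omega^2\big)\Big).$$

With $\xi_j=v_j/(\omega\sqrt{\Omega_{jj}})$ and $\zeta=\sqrt n(V-1)/\sqrt V$, this reads

$$Z\mid\hat e\ \sim\ N(\theta+\zeta\xi,\ R-\xi\xi^\top).\tag{7}$$

The covariance is positive semidefinite. Hence $|\xi_j|\le1$ and $\|\xi_{\hat{\mathcal A}}\|_2^2\le\kappa\wedge d$. It follows that both $\|\xi_{\hat{\mathcal A}}\|_2^2$ and $\|\xi_{\hat{\mathcal A}}\|_1$ are at most $\sqrt{\kappa d}$.

By (7), the conditional mean of $e^{t^2/2}\cos(tZ_j)$ is $e^{t^2\xi_j^2/2}\cos\{t(\theta_j+\zeta\xi_j)\}$. Convexity gives $e^{t^2\xi_j^2/2}-1\le\xi_j^2(e^{t^2/2}-1)\le\xi_j^2\,te^{t^2/2}$. Thus, for $t\le T$,

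$$|\mathbb E\{E(t)\mid\hat e\}|\le t\big(g_T+|\zeta|\sqrt{\kappa d}\big).\tag{8}$$

The event $|\zeta|\le z$ has probability $1-\gamma/3$. On it, Lemma 3(b) applies conditionally on $\hat e$. On the same event, (7) and a union bound give $\max_{j\le p}|Z_j-\theta_j|\le\bar z$ with conditional probability at least $1-\gamma/3$.

Suppose that all three events occur. Every target interval covers, and a source interval misses only if $|\theta_j|>\hat L$. This proves (i). A source interval is reported only if $|Z_j|\le\bar z$, in which case $|\theta_j|\le2\bar z$. This proves (ii). Lemma 3(a) gives (iii). □

### A.2. Upper Bounds

Stochastic orders in this subsection are uniform over the parameter class.

***Proof of Lemma 1.*** Consider $n'$ observations $y=X(\vartheta+u)+\epsilon$, where $\|\vartheta\|_0\le s'$, $(s'+1)\log p=o(n')$, and $u$ is fixed. Let $v$ be the Lasso estimate minus $\vartheta$. With probability tending to one, $\|X^\top\epsilon\|_\infty/n'\le\lambda/2$. The basic inequality then gives

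$$\frac{\|Xv\|_2^2}{4n'}+\frac\lambda2\|v\|_1\le Q:=2\lambda\sqrt{s'}\|v\|_2+a^2,\qquad a=\frac{\|Xu\|_2}{\sqrt{n'}}.$$

Theorem 1 of Raskutti et al. (2010) states that, with probability at least $1-Ce^{-cn'}$, every $v$ satisfies

$$\frac{\|Xv\|_2}{\sqrt{n'}}\ge\frac14\|\Sigma^{1/2}v\|_2-9\sqrt{\frac{\max_j\Sigma_{jj}\,\log p}{n'}}\,\|v\|_1 .$$

Hence $\|v\|_2\lesssim\sqrt Q+Q$. Since $\lambda\sqrt{s'}\to0$, this yields $\|v\|_2\lesssim\lambda\sqrt{s'}+a+a^2$.

For the source, take $u=0$ and $s'=s$. The error is $o(l)$, so thresholding recovers $\mathcal S$. Least squares on $\mathcal S$ has squared error $O_p(s/n_1)$. For the target, condition on the source and take $\vartheta=\delta$, $s'=h$ and $u=\beta^{(1)}-\hat\beta^{(1)}$. Then $a=o_p(1)$, which proves the last claim. □

***Proof of Theorem 2.*** Work on the event $\hat{\mathcal A}=\mathcal S$, and let $u=\beta^{(1)}-\hat\beta^{(1)}$. By Lemma 1, $\tau_j=\{\sigma^{(0)}+o_p(1)\}\sqrt{\Omega_{jj}/n}$ uniformly in $j$. Also $\kappa\le M^2$, $z=O(1)$ and $\zeta=O_p(1)$. Applying the expectation bound of Lemma 3(b) with the bias (8) gives $W_T=O_p(\Delta_T)$.

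At most $h$ candidates are not shared, and shared candidates have $\theta_j=u_j/\tau_j$. For any deterministic $T\in\mathcal T$, therefore,

$$H_T\le h+O_p\Big(T^2\frac{sn_0}{n_1}+\sqrt s\,T^2e^{T^2/2}\Big).\tag{9}$$

By (7), $\sum_{j\in\mathcal J}Z_j^2=O_p(s)$. Since $\bar z\to\infty$, only $o_p(s)$ shared coefficients have $|Z_j|>\bar z$. If $\hat L=O_p(1)$, then with probability tending to one all other shared coefficients receive source intervals, for which

$$\sup_{t\in I_j}|t-\beta_j^{(0)}|=\tau_j\hat L+|u_j|.\tag{10}$$

Choose $r_1$ with $r_0+\sqrt{s/(mn_1)}\ll r_1\ll r$, and put $T^2=1\vee\lfloor h/(mn_0r_1^2)\rfloor$. We have $h/(mn_0r_1^2)=o\{\log(e+h^2/s)\}$. Hence $T\in\mathcal T$ eventually, and

$$\sqrt s\,T^2e^{T^2/2}\lesssim\sqrt s\,(e+h^2/s)^{1/4}\lesssim\sqrt s+s^{1/4}h^{1/2}.$$

This is both $O(\sqrt s+h)$ and $o(m)$. Moreover,

$$T^2\frac{sn_0}{n_1}\le\frac{sn_0}{n_1}+\frac{hs}{mn_1r_1^2}=o(m).$$

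By (9), $H_T/m$ is bounded away from one with probability tending to one. Lemma 3(a) gives $\hat L=O_p(1)$ and

$$\hat L^2=O_p\Big(\frac{h+\sqrt s}{mT^2}+\frac{sn_0}{mn_1}\Big)=O_p(n_0r_1^2).$$

Thus $\max_j\tau_j\hat L=o_p(r)$. Finally, $\#\{j:|u_j|>r/2\}\le4\|u\|_2^2/r^2=o_p(s)$. By (10), the fraction in Definition 1 tends to zero in probability. It is bounded, so its expectation also tends to zero. □

***Proof of the upper bound in Theorem 4.*** Fix a small $\eta>0$ and take $T^2=\lfloor(1-\eta)\log(h^2/s)\rfloor$. Both terms inside $O_p$ in (9) are $o(h)$. Since $h/m$ is bounded away from one, Lemma 3(a) gives

$$\hat L\le\{1+o_p(1)\}\frac2T\operatorname{artanh}\sqrt{h/m}.$$

Also $\max_j\tau_j\le\{1+o_p(1)\}/\sqrt{(1-\phi)n_0}$. Since $n_1r_\star^2\gtrsim n_1h/(n_0s\log s)\to\infty$, only $o_p(s)$ coordinates have $|u_j|>\eta r_\star$. Apply (10) with $\eta$ and $\phi$ sufficiently small. □

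***Proof of Theorem 5.*** The hypotheses imply $s\log^2p=o(n_0)$. Write $\sigma=\sigma^{(0)}$. Compute $\hat\beta^{(1)}$ and $\hat{\mathcal A}$ as before, and truncate $\hat{\mathcal A}$ to at most $s$ elements.

On the first target part, compute the scaled Lasso $(\tilde\beta,\hat\sigma)$. We use its standard bounds (Sun & Zhang, 2012), whose restricted eigenvalue condition follows from the inequality quoted in Lemma 1. With probability tending to one, uniformly over the class of Section 3.3, $v=\beta^{(0)}-\tilde\beta$ satisfies

$$\|v\|_2+\frac{\|v\|_1}{\sqrt s}\le C\hat\sigma\sqrt{\frac{s\log p}{n_0}},\qquad\Big|\frac{\sigma^2}{\hat\sigma^2}-1\Big|\le a:=C\Big(\frac1{\sqrt s}+\frac{s\log p}{n_0}\Big).\tag{11}$$

The term $s^{-1/2}\gg n_0^{-1/2}$ absorbs the fluctuation of the empirical noise variance.

On the second part, we use a matrix version of the de-biasing program of Javanmard & Montanari (2014). Let $P$ consist of the rows of the $p\times p$ identity indexed by $\hat{\mathcal A}$. Choose $U\in\mathbb R^{n\times d}$ of smallest operator norm subject to

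$$\|(U^\top X-P)x\|_2\le\mu\big(\|x\|_2+\|x\|_1/\sqrt s\big)\quad\text{for all }x,\qquad\mu=C\sqrt{s\log p/n_0}.\tag{12}$$

If no such $U$ exists, report $I_j=\mathbb R$ for all $j$.

With probability tending to one, $U_0=X\Omega P^\top/n$ is feasible. Indeed, $U_0^\top X-P=P\Omega(X^\top X/n-\Sigma^{(0)})$. On any $s$ fixed columns, this is a centered sample cross-covariance of Gaussian vectors of dimension at most $s$. Its operator norm is at most $\mu$ except with probability $p^{-2s}$. Take a union bound over the column sets. Then split $x$ into blocks of $s$ entries in decreasing order of magnitude. The block norms sum to at most $\|x\|_2+\|x\|_1/\sqrt s$, which gives (12).

It follows that $\|U\|_{\rm op}\le\{1+o_p(1)\}\sqrt{\|\Omega\|_{\rm op}/n}$. Taking coordinate vectors in (12) shows that the columns satisfy $U_j^\top X_j=1+o(1)$, so $\min_j\|U_j\|_2\gtrsim n^{-1/2}$.

Define $\check\beta=P\tilde\beta+U^\top(y-X\tilde\beta)$. Then

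$$\check\beta=P\beta^{(0)}+B+U^\top\epsilon,\qquad B=(U^\top X-P)v,\qquad \|B\|_2\le\bar B:=C\hat\sigma\mu\sqrt{s\log p/n_0}.$$

Put $\tau_j=\hat\sigma\|U_j\|_2$ and $Z_j=(\check\beta_j-\hat\beta_j^{(1)})/\tau_j$. Given $X$, the source and the first part, $Z$ is Gaussian with means $\theta_j=(\beta_j^{(0)}+B_j-\hat\beta_j^{(1)})/\tau_j$ and variances $\sigma^2/\hat\sigma^2$.

Let $\kappa$ be twice the operator norm of the correlation matrix of $U^\top U$, so that $\kappa=O_p(1)$. Eventually $aT^2\le1$ for all $T\in\mathcal T$. On (11), the conditional bias of $\hat D(t)$ is then at most $sat^2$. Hence Lemma 3(b) applies with $b_T=saT$.

Fix a small $\eta>0$ and compute $\hat L$ with $(1-\eta)m$ in place of $m$. Report

$$I_j=\hat\beta_j^{(1)}\pm\big(\tau_j\hat L+\bar B/\sqrt{\eta m}\big)\quad(j\in\hat{\mathcal A}),\qquad I_j=\tilde\beta_j\pm C\hat\sigma\sqrt{s\log p/n_0}\quad(j\notin\hat{\mathcal A}).$$

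At most $\eta m$ entries of $B$ exceed $\bar B/\sqrt{\eta m}$ in absolute value. Thus more than $m$ intervals miss with probability at most $\gamma/3+o(1)$. This is below $\gamma$ from some index on, and trivial intervals can be used before that index.

On $\Theta(s,h)$, we have $\bar B^2=O_p(s/\tilde n_1)$ and $sa\lesssim\sqrt s+sn_0/\tilde n_1$. So (9) holds with $\tilde n_1$ in place of $n_1$. The added width is $O_p\{\sqrt{s/(m\tilde n_1)}\}$, which is $o_p(r)$ in Theorem 2 and $o_p(r_\star)$ in Theorem 4. The two preceding proofs now apply, with $\eta$ sufficiently small.

For the polynomial-time version, replace (12) by $\|U^\top X-P\|_{\max}\le C\sqrt{\log p/n_0}$. This gives a semidefinite program, for which $U_0$ is feasible by Bernstein's inequality and a union bound. The constraint implies $U_j^\top X_j=1+o(1)$, and it implies (12) with $\mu=Cs\sqrt{\log p/n_0}$. This multiplies $\bar B^2$ by $s$ and leaves the rest unchanged. □

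### A.3. Lower Bounds

Let $\mathsf P_x$ be the uniform distribution on $\{-x,x\}$, so that $\mathsf P_0$ is the point mass at zero. Let $\varphi$ be the standard normal density, write $\bar G=G*\varphi$, and put

$$\bar n=\Lambda_{\max}(\Sigma^{(0)})(\sqrt{n_0}+2\sqrt s)^2 .$$

**Lemma 4** *(two priors)* Suppose that sequences of probability measures $G_0,G_1$ satisfy the following conditions for a fixed $c>0$.

(a) $G_0\{0\}\ge c$, and $s$ independent draws from $G_0$ contain at most $h$ nonzero values with probability tending to one.

(b) $G_1\ge\alpha_1F$, where $F$ is a tight sequence of probability measures on $\{|x|\ge L\}$, $\alpha_1s\to\infty$, and $\alpha_1s\ge(1+c)m$.

(c) $s\int(\bar G_1-\bar G_0)^2/\bar G_0\to0$.

Then no $r<L/\sqrt{\bar n}$ is attainable.

*Proof.* Fix a source parameter as in $\Theta(s,h)$. Take $\sigma^{(0)}=1$, $\delta_{\mathcal S}=\theta/\sqrt{\bar n}$, and $\delta=0$ elsewhere. The source data carry no information about $\theta$.

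Given $Z\sim N(\theta,I_s)$, draw an independent target design $X$. With probability tending to one, $\|X_{\mathcal S}\|_{\rm op}^2\le\bar n$. In that case set

$$y=X\beta^{(1)}+X_{\mathcal S}Z/\sqrt{\bar n}+\epsilon',\qquad\epsilon'\sim N(0,I-X_{\mathcal S}X_{\mathcal S}^\top/\bar n).$$

This reproduces the target law up to $o(1)$ in total variation, uniformly in $\theta$. We may therefore treat the intervals as randomized functions of $Z$.

Suppose that honest intervals attain $r$. Let $E_j$ be the event $I_j\not\subset[\beta_j^{(1)}-r,\beta_j^{(1)}+r]$. Let $q_j^{(i)}(x)$ be its probability when $\theta_j=x$ and the other coordinates are drawn independently from $G_i$. By (a) and attainability,

$$\frac1s\sum_{j\in\mathcal S}q_j^{(0)}(0)\to0.$$

Cauchy–Schwarz gives $q_j^{(0)}(x)\le e^{x^2/2}q_j^{(0)}(0)^{1/2}$. Tightness then gives $s^{-1}\sum_j\int q_j^{(0)}dF\to0$. By (c), the $s$-fold products of $\bar G_0$ and $\bar G_1$ are at total variation distance $o(1)$. Hence $s^{-1}\sum_j\int q_j^{(1)}dF\to0$ as well.

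Now draw $\theta$ from $G_1^{\otimes s}$, and call $j$ *marked* if $\theta_j$ comes from the component $\alpha_1F$. There are $\{1+o_p(1)\}\alpha_1s$ marked coordinates, and $E_j$ occurs for only $o_p(\alpha_1s)$ of them. Every other marked coordinate is missed, because $|\delta_j|>r$. More than $m$ intervals therefore miss with probability tending to one, which contradicts honesty. □

The least favorable priors are supported where $f_{T,L}$ touches its upper and lower bounds.

**Lemma 5** *(matching frequencies)* For $T,L,A>0$ and $i\in\mathbb Z$, put $x_i=\sqrt{L^2+(\pi i/T)^2}$ and $a=TL/2$. Define

$$\nu_1=A\sum_{i\text{ even}}\frac{L^2}{x_i^2}\mathsf P_{x_i},\qquad\nu_0=A\sum_{i\text{ odd}}\frac{L^2}{x_i^2}\mathsf P_{x_i}.$$

Their masses are $|\nu_1|=Aa\coth a$ and $|\nu_0|=Aa\tanh a$. The Fourier transform of $\nu=\nu_1-\nu_0-(|\nu_1|-|\nu_0|)\mathsf P_0$ satisfies

$$|\hat\nu(t)|\le7|\nu_0|\,\frac{t^2}{T^2}\,1\{|t|>T\}.$$

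*Proof.* The masses follow from $\sum_{i\in\mathbb Z}b^2/(b^2+\pi^2i^2)=b\coth b$, applied with $b=a$ and $b=2a$. We have

$$\hat\nu(t)=AL^2\sum_{i\in\mathbb Z}(-1)^i\,\frac{\cos(tx_i)-1}{x_i^2}.\tag{13}$$

For $|t|\le T$, integrate

$$\frac{\cos\big(t\sqrt{w^2+L^2}\big)}{(w^2+L^2)\sin(Tw)}$$

around the square centered at zero with half-side $(N+\frac12)\pi/T$. The numerator is entire. Its modulus is at most $e^{T|\operatorname{Im}w|}$, because $|\operatorname{Im}\sqrt{w^2+L^2}|\le|\operatorname{Im}w|$. On the square, $|\sin Tw|\ge ce^{T|\operatorname{Im}w|}$. The integral therefore tends to zero as $N\to\infty$.

The residue at the real pole $\pi i/T$ is $(-1)^i\cos(tx_i)/(Tx_i^2)$. The residues at the two imaginary poles do not depend on $t$. Hence $\sum_i(-1)^i\cos(tx_i)/x_i^2$ is constant on $[-T,T]$, and (13) vanishes there.

Now let $|t|>T$. The weights decrease in $|i|$, so the nonzero even indices have total mass at most $|\nu_0|$. The terms with $i\ne0$ thus contribute at most $4|\nu_0|$. The term $i=0$ contributes at most $2A\min(1,a^2)t^2/T^2$. Since $a\tanh a\ge\tanh(1)\min(1,a^2)$, this is at most $3|\nu_0|t^2/T^2$. □

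**Lemma 6** *(least favorable priors)* Suppose that $h^2/s\to\infty$, $\limsup h/m<1$ and $\limsup m/s<1$. Put $\ell=\min\{\log h,\,2\log(h^2/s)\}$. For every $\varepsilon>0$, there are priors satisfying (a)–(c) of Lemma 4 with

$$L\ge(1-\varepsilon)\frac{2\operatorname{artanh}\sqrt{h/m}}{\sqrt\ell}.$$

*Proof.* Fix a small $\eta>0$ and put $T^2=(1+\eta)\ell$. Choose $L$ and $A$ in Lemma 5 so that

$$|\nu_1|=(1+\eta)\frac ms,\qquad|\nu_0|=(1-2\eta)\frac hs .$$

Since $|\nu_0|/|\nu_1|=\tanh^2(TL/2)$, the stated bound on $L$ holds for small $\eta$. Also $T\to\infty$ and $L\to0$.

Let $q=2/(2+\eta)$ if $\ell=\log h$, and $q=1/(2+\eta)$ otherwise. Put $\psi(x)=\exp\{-(1-q)x^2/(2q)\}$ and

$$G_i=\psi\,\nu_i+\eta\frac hs\,N\Big(0,\frac q{1-q}\Big)+c_i\mathsf P_0,\qquad i=0,1,$$

where $c_i$ makes the total mass one. For small $\eta$, both $c_i$ are bounded below by a positive constant. Constants below may depend on $\eta$.

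*Condition (a).* The mass of $G_0$ away from zero is at most $(1-\eta)h/s$, and $h\to\infty$.

*Condition (b).* Since $A\le2|\nu_1|/(TL)$,

$$\int(1-\psi)\,d\nu_1\lesssim AL^2\sum_i\min(1,x_i^{-2})\lesssim AL^2T\lesssim L|\nu_1| .$$

Hence $\psi\nu_1$ eventually has mass at least $(1+\eta/2)m/s$. It is supported on $\{|x|\ge L\}$, and its normalization is tight because $\psi$ vanishes at infinity. Take $\alpha_1F=\psi\nu_1$.

*Condition (c).* Let $g=(\psi\nu)*\varphi$, so that $\bar G_1-\bar G_0=g-(\int g)\varphi$. Completing the square gives

$$g(y)=\frac{e^{-(1-q)y^2/2}}{\sqrt{2\pi}}\int e^{-(x-qy)^2/(2q)}\,d\nu(x).$$

Write $e^{-u^2/(2q)}=\mathbb Ee^{\mathrm iuY}$ with $Y\sim N(0,1/q)$. By Lemma 5, the last integral is bounded in absolute value by

$$\mathbb E|\hat\nu(Y)|\le\frac{7h}{sT^2}\,\mathbb E\big[Y^21\{|Y|>T\}\big]\lesssim\frac hs\,e^{-qT^2/2}.$$

Integrating over $y$ bounds $|\int g|$ by the same order. Therefore

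$$|\bar G_1(y)-\bar G_0(y)|\lesssim\frac hs\,e^{-qT^2/2}\,e^{-(1-q)y^2/2}.$$

The normal component of $G_0$ gives $\bar G_0(y)\gtrsim(h/s)e^{-(1-q)y^2/2}$. Its atom at zero gives $\bar G_0\gtrsim\varphi$. Consequently,

$$s\int\frac{(\bar G_1-\bar G_0)^2}{\bar G_0}\lesssim\begin{cases}h\,e^{-qT^2},&\text{for either value of }q,\\ (h^2/s)\,e^{-qT^2},&\text{if }q<1/2 .\end{cases}$$

By construction, $qT^2$ equals $\frac{2+2\eta}{2+\eta}\log h$ when $\ell=\log h$, and $\frac{2+2\eta}{2+\eta}\log(h^2/s)$ otherwise. In each case the corresponding bound tends to zero. □

***Proof of the lower bound in Theorem 4.*** Here $\bar n/n_0\to1$ and $\log(h^2/s)/\ell=c_\star^2$. Apply Lemma 6 with $\varepsilon/2$, and then Lemma 4. □

***Proof of Theorem 3.*** We have $\bar n\asymp n_0$, and it suffices to argue along subsequences. For $G=(1-\alpha_1)\mathsf P_0+\alpha_1\mathsf P_L$, direct calculation gives

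$$\int(\bar G-\varphi)^2/\varphi=\alpha_1^2\{\cosh(L^2)-1\}.\tag{14}$$

(i) Take a constant $L>\sup r\sqrt{\bar n}$. If $m=o(\sqrt s)$, choose $\alpha_1$ with $\alpha_1s\to\infty$ and $2m\le\alpha_1s=o(\sqrt s)$. By (14), Lemma 4 applies to $G_0=\mathsf P_0$ and $G_1=G$.

In the remaining case we may assume that $m\to\infty$ and $\liminf h/m>1$. Choose $c>0$ with $(1+c)m\le(1-c)h$, and set $\alpha_1=(1+c)m/s$. Lemma 4 applies to $G_0=G_1=G$.

(ii) Along a subsequence, one of three cases holds.

First, suppose that $r^2\ll\sqrt s/(mn_0)$. Take $L=2r\sqrt{\bar n}$ and $\alpha_1=(1+c)m/s$ with $c$ small. Then $L\to0$ and $s\alpha_1^2L^4\to0$. By (14), Lemma 4 applies to $G_0=\mathsf P_0$ and $G_1=G$.

Second, suppose that $h^2/s\to\infty$ and $r^2\ll h/\{mn_0\log(h^2/s)\}$. Apply Lemmas 6 and 4, using $\operatorname{artanh}x\ge x$.

Third, suppose that $r\ll n_1^{-1/2}$. Take $\delta=0$ and unit noise. For $j\in\mathcal S$, draw the common coefficient independently and uniformly from $\{l,l+3r\}$. Changing one coefficient changes the law of all the data by Kullback–Leibler divergence $O(n_1r^2)=o(1)$. No rule therefore identifies that coefficient with probability above $1/2+o(1)$. A nonempty interval within distance $r$ of the coefficient does identify it, so $r$ is not attainable.

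(iii) We may assume $\eta<1-\alpha$. Construct the priors of the first two cases of (ii) with $(1-\eta)s$ in place of $m$. This changes $r_0$ only by a constant factor.

Under $G_1$, more than $(1-\eta)s$ coordinates have $|\delta_j|>r$, with probability tending to one. By honesty, with probability at least $1-\gamma-o(1)$, at most $m+\eta s$ indices $j\in\mathcal S$ satisfy $I_j\subset[\beta_j^{(1)}-r,\beta_j^{(1)}+r]$. By condition (c), the same holds under $G_0$.

For a shared coefficient, an interval of length at most $r$ either satisfies this inclusion or misses. Honesty under $G_0$ bounds the misses by $m$, outside an event of probability $\gamma$. Finally, $G_0$ produces a parameter in $\Theta(s,h)$ with probability tending to one. □

***Proof of Corollary 1.*** For $m\asymp s$, Theorem 2 and Theorem 3(ii) give the same order $r_0+n_1^{-1/2}$. Hence every $r\gg n_1^{-1/2}$ is attainable exactly when $n_1r_0^2=O(1)$, which is the stated condition. □
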